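# Itemized Shapley Attribution in Every Submodular Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley-based influence attribution divides the expected spread of a campaign among its seed users before the campaign runs. The efficient estimators for this task split the credit for each activated user among the seeds that reach that user in a live-edge graph. They require a diffusion model that has live-edge graphs, and they say little about users who are rarely activated. We ask whether the attribution can be *itemized*, so that every seed's share of every user is known to small relative error. We give a fully polynomial randomized approximation scheme (FPRAS) for all of these shares, in every submodular threshold model and under every deadline. To our knowledge, this is new even for one seed in the linear threshold model, and it extends the recent FPRAS for two-terminal reliability to models without live edges. The algorithm combines a new credit-splitting identity with a population sampler for rare cascades. We also show that itemizing becomes NP-hard if submodularity fails slightly, or if the Shapley value is replaced by the Banzhaf or leave-one-out value.

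## 1 Introduction

Advertisers on social platforms pay a small set of *seed* users to start a cascade of recommendations. Since the audiences of the seeds overlap, it is not obvious what each seed is owed. Shen, Gilad, and Roy [1] proposed paying each seed its Shapley value in the game whose payoff is the expected spread. For the independent cascade (IC) model, they gave an exact algorithm for one step of propagation, proved #P-hardness for two or more steps, and designed sampling algorithms for the general case.

Their one-step algorithm computes more than the payments. It finds the Shapley value of each seed *for each user*, and then adds up the results. We call these numbers *shares*. Shares are what a company needs if it pays commission only on certain customers, or if it revalues its customers after the attribution has been computed. Beyond one step, however, a share can be exponentially small, and direct sampling does not see it.

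The fast estimators in [1] also depend on the model. They rest on a *credit-splitting identity*: a user who is reachable from $b$ seeds in a live-edge graph gives $1/b$ to each. Many natural responses to peer influence have no live-edge graphs (Example 1). This leads to our question: **can every seed's share of every user be estimated to small relative error, and does this require live edges?**

We show that it can, and that diminishing returns at each user is the only assumption needed. There are two obstacles. First, the event that a seed reaches a user may be very rare. Second, a marginal contribution may be exponentially smaller than the two coalition values whose difference it is, so accurate estimates of coalition values do not suffice.

**Our contributions.** Table 1 summarizes the results.

- We prove a credit-splitting identity for all submodular threshold models. It expresses a share as the probability of an event contained in the event that the seed alone activates the user (**Section 4**).
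- We show that shares are NP-hard to approximate under two other standard attribution rules, and under small violations of submodularity (**Section 5**).
- Our main result is the algorithm ApproxShares, an FPRAS for all shares. Its number of operations does not depend on how small the shares are (**Section 6**).

**Table 1.** Complexity of itemized attribution. Here $T$ is the seed set, $K$ is the deadline, $n=|V|$, and $m=|V|+|E|$.

| Rule | Model | Termination | Result |
|---|---|---|---|
| Shapley | Any submodular threshold model | $K$ steps or complete | Factor $1\pm\varepsilon$ in time $O(K^2\lvert T\rvert nm\,\varepsilon^{-2}\log\frac n\delta)$ per seed (Thm. 3) |
| Banzhaf, leave-one-out | IC | Complete | Factor 2 is NP-hard (Thm. 2a) |
| Shapley | Almost submodular, or IC with one AND node | Complete | Factor 2 is NP-hard (Thm. 2b) |

## 2 Related Work

**Shapley values for influence.** Shen et al. [1] obtain additive guarantees for all payments and relative guarantees for the largest payments. They name other diffusion models, in particular the linear threshold (LT) model, as future work. Chen and Teng [2] study Shapley centrality in triggering models, and Zhu et al. [3] attribute a cascade after it has been observed. General relative-error schemes for Shapley values, such as [4], assume exact access to coalition values.

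**Estimating influence and reliability.** Simulation gives relative accuracy for the total spread of influential sets [5]. Conditioning on the first activation handles a small total spread [6], but not the activation probability of a specified distant user. Under IC with complete termination, that probability is two-terminal reliability. Feng, Fu, and Guo [7] recently settled its approximability with an $\widetilde O(nm\varepsilon^{-2})$-time FPRAS. The acyclic case follows from Arenas et al. [8].

The algorithm of [7] is the closest to ours. It also reuses samples and controls the error through a martingale of predictions, and it is faster than ours on its problem. Its analysis uses independent edges and a decomposition of search-tree paths, neither of which a general threshold model provides. Our sample weights are the balance heuristic of Veach and Guibas [9].

**General threshold models.** Kempe, Kleinberg, and Tardos [10] introduced these models. Mossel and Roch [11] proved that submodular threshold functions give a submodular spread, and the step-limited version is stated in [5]. Chen [12] recently proved the higher-order analogue through an analysis of triggering configurations. The "antisense" coupling of [11] is the closest precedent for Section 4. It controls the extra activations caused by new seeds, but it first runs the old seeds to exhaustion, which a deadline does not allow. Our coupling samples the new seed first and holds at every step.

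## 3 Preliminaries

### 3.1 Network and Threshold Models

Let $G=(V,E)$ be a directed graph with seed set $T$ and non-seed set $W=V\setminus T\ne\emptyset$. A *model* is a family $f=(f_v)_{v\in W}$ of monotone functions $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, where $f_v$ depends only on the in-neighbors of $v$. The model is *submodular* if $f_v(X)+f_v(Y)\ge f_v(X\cup Y)+f_v(X\cap Y)$ for all $v,X,Y$.

Each $v\in W$ draws an independent uniform threshold $\theta_v\in(0,1]$. The cascade from $S\subseteq V$ is
$$A_0(S)=S,\qquad A_k(S)=A_{k-1}(S)\cup\{v\in W:\theta_v\le f_v(A_{k-1}(S))\}.$$
A seed outside $S$ never becomes active, which matches the removal of such seeds in [1]. The set $A_k(S)$ grows when $S$ grows or when thresholds are lowered, and $A_{k+j}(S)=A_j(A_k(S))$. We write
$$Z_k(S,z)=\Pr[z\in A_k(S)],\qquad Z_k(u,z)=Z_k(\{u\},z).$$

IC is the case $f_v(A)=1-\prod_{u\in A}(1-p_{uv})$, and LT is the case of additive $f_v$. In a *triggering* (live-edge) model, $f_v(A)$ is the probability that a random set of in-neighbors meets $A$. All three are submodular [10].

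**Trajectories.** A *trajectory of length $k$* is a chain $h=(h_0\subseteq\dots\subseteq h_k)$ with $h_k\setminus h_0\subseteq W$. We set $h_{-1}=\emptyset$. The cascade from $h_0$ follows $h$ exactly when
$$\theta_v\in\begin{cases}\big(f_v(h_{j-2}),\,f_v(h_{j-1})\big]&\text{for } v\in h_j\setminus h_{j-1},\ 1\le j\le k,\\ \big(f_v(h_{k-1}),\,1\big]&\text{for } v\in W\setminus h_k.\end{cases}\tag{1}$$
The probability of $h$ is the product of these interval lengths. We call $h$ *feasible* if this probability is positive. Given a feasible $h$ of length $k-1$, the nodes $v\in W\setminus h_{k-1}$ join at step $k$ independently, with probabilities
$$r_v(h)=\frac{f_v(h_{k-1})-f_v(h_{k-2})}{1-f_v(h_{k-2})}.\tag{2}$$
We put $r_v(h)=1$ for $v\in h_{k-1}$ and $r_v(h)=0$ for $v\in T\setminus h_{k-1}$.

**Termination and cost.** The cascade stops after $K$ steps, where $1\le K\le |W|$ is part of the input. *Complete termination* is the case $K=|W|$. As in [7], arithmetic operations and uniform random draws have unit cost. We access $f_v$ only by evaluating it, at cost $O(1+\text{in-degree of }v)$.

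### 3.2 Shapley Shares

**Definition 1 (Share).** Let $\pi$ be a uniform permutation of $T$, and let $S_{\pi,t}$ be the set of seeds before $t$. The *share* of seed $t$ in user $z\in W$ is
$$\mathrm{Shap}_z(t)=\mathbb E_\pi\big[Z_K(S_{\pi,t}\cup\{t\},z)-Z_K(S_{\pi,t},z)\big].$$
The *Banzhaf share* replaces $S_{\pi,t}$ by a uniform subset of $T\setminus\{t\}$. The *leave-one-out share* replaces it by $T\setminus\{t\}$.

If user $z$ is worth $w_z\ge0$, the Shapley value of $t$ is $\sum_z w_z\,\mathrm{Shap}_z(t)$. The payments of [1] are the case $w\equiv1$. Estimates of the shares within $1\pm\varepsilon$ give every payment within $1\pm\varepsilon$, for all $w$ simultaneously.

**Example 1.** Let $z$ have in-neighbors $t,a,b$, and let $f_z(A)=\min\{1,|A\cap\{t,a,b\}|/2\}$. One active friend convinces $z$ half of the time, and two always do. This function is submodular. A live-edge representation would need three pairwise disjoint events of probability $1/2$, so none exists.

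## 4 Credit Splitting Without Live Edges

The obvious way to compare $S$ with $S\cup\{t\}$ is to use the same thresholds for both. Suppose that $f_z$ is additive, with weight $1/2$ from a seed $s$ and a tiny weight $\eta$ from $t$. Then $t$ alone activates $z$ when $\theta_z\le\eta$, whereas $t$ is decisive after $s$ when $\theta_z\in(1/2,1/2+\eta]$. These events are disjoint, so a sampler for the first never finds the second. We construct a coupling in which the second lies inside the first.

**The residual model.** Write $f_v(A\mid B)=f_v(A\cup B)-f_v(B)$. Let $h$ be a feasible trajectory of length $k$ from a single node $t\in V$. For $v\in W\setminus\{t\}$, define
$$f^h_v(A)=\begin{cases}\dfrac{f_v(A\mid h_{j-2})-f_v(A\mid h_{j-1})}{f_v(h_{j-1})-f_v(h_{j-2})}&\text{if } v\in h_j\setminus h_{j-1},\ 1\le j\le k,\\[3mm] \dfrac{f_v(A\mid h_{k-1})}{1-f_v(h_{k-1})}&\text{if } v\notin h_k.\end{cases}\tag{3}$$
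If $t\in W$, put $f^h_t=f_t$. The denominators are positive by (1). Let $A^h_i(S)$ denote the cascade under $f^h$, run with fresh thresholds.

In a triggering model, (3) describes the live edges conditioned on $h$. The next theorem shows that the formula still works when there are no edges to condition on.

**Theorem 1.** *Let $f$ be submodular, let $t\in V$, and let $H=(H_0,\dots,H_K)$ be the random trajectory from $\{t\}$.*

1. *$f^H$ is a model.*
2. *For every $S\subseteq V$, the sequence $(A^H_k(S))_{k\le K}$, averaged over $H$, has the same law as $(A_k(S))_{k\le K}$.*
3. *For all thresholds, all $S\subseteq V$, and all $k\le K$, we have $A^H_k(S\cup\{t\})=A^H_k(S)\cup H_k$.*

The proof is in Appendix A. The idea is that each $f_v^H$ evolves as a martingale while $H$ is revealed, and that trajectory probabilities are affine in each $f_v$ separately.

By parts 2 and 3,
$$Z_k(S\cup\{t\},z)-Z_k(S,z)=\Pr[z\in H_k\setminus A_k^H(S)]\le Z_k(t,z).$$
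Adding the nodes of a set one at a time recovers the familiar union bound
$$Z_k(S,z)\le\sum_{u\in S}Z_k(u,z).\tag{4}$$
Averaging over $\pi$ instead, and using $\Pr[S_{\pi,t}=\emptyset]=1/|T|$, gives our identity.

**Corollary 1 (Credit splitting).** *For $t\in T$, let $D=H_K\setminus A_K^H(S_{\pi,t})$, where $\pi$ is drawn independently. For every $z\in W$,*
$$\mathrm{Shap}_z(t)=\Pr[z\in D],\qquad \frac{Z_K(t,z)}{|T|}\le \mathrm{Shap}_z(t)\le Z_K(t,z).$$

**Example 2.** Take $K=1$ in Example 1. If $t$ activates $z$, the residual rule of $z$ is "$t$, or both $a$ and $b$." Otherwise it is "$a$ or $b$." The two rules average to $f_z$. The first is not submodular, which is harmless because we only simulate the residual model.

Under LT, (3) makes each node of $H_K\setminus\{t\}$ respond only to nodes of $H_K$. Hence $D=H_K$ and $\mathrm{Shap}_z(t)=Z_K(t,z)$, in agreement with the known additivity of LT spread [13]. Under complete termination, these values are still #P-hard to compute exactly [14].

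## 5 NP-Hardness for Other Rules and Models

Corollary 1 uses submodularity and the weight that the Shapley value gives to the empty coalition. Neither can be dropped. Following [15], call $f_v$ *$\gamma$-almost submodular* if $(1-\gamma)g\le f_v\le g$ for some monotone submodular $g$. An *AND node* has two in-neighbors and activates exactly when both are active.

**Theorem 2.** *Under complete termination, even on acyclic networks, the following are NP-hard to approximate within a factor of 2.*

- *(a) A Banzhaf share or a leave-one-out share in the IC model.*
- *(b) A Shapley share with two seeds, when all functions are $\gamma$-almost submodular, for any fixed rational $\gamma\in(0,1)$. The same holds when all nodes follow IC except for one AND node.*

We reduce from Vertex Cover, in the spirit of the secluded path problem [16]. To cross a chain of gadgets, a cascade must select an endpoint of every edge. Each selected vertex gives a rival seed a very good chance of activating $z$ anyway. Seed $t$ is therefore decisive mainly when the selected cover is smallest. Appendix B gives the proof.

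## 6 Approximation Algorithm

**Theorem 3.** *Let $f$ be a submodular model, let $t\in T$, and let $\varepsilon,\delta\in(0,1)$. ApproxShares returns unbiased estimates $\widehat{\mathrm{Shap}}_z(t)$ such that, with probability at least $1-\delta$,*
$$\big|\widehat{\mathrm{Shap}}_z(t)-\mathrm{Shap}_z(t)\big|\le\varepsilon\,\mathrm{Shap}_z(t)\qquad\text{for all } z\in W.$$
*Its running time is $O(K^2|T|\,nm\,\varepsilon^{-2}\log(n/\delta))$.*

Running the algorithm for each seed, with $\delta/|T|$ in place of $\delta$, gives all shares. With $|T|=1$, the theorem is an FPRAS for activation probabilities. Any seed set can be merged into one node without losing submodularity, so this also covers every coalition value $Z_K(S,z)$.

**The look-ahead bound.** By Corollary 1, we need to sample rare trajectories of $t$ alone. The following lemma says that a partial cascade can be unusually promising for some user only if it already contains a node that is rarely active by that time.

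**Lemma 1.** *Let $0\le k\le l\le K$, and let $h$ be a feasible trajectory of length $k$ from $\{t\}$. For every $z\in V$,*
$$\Pr[z\in H_l\mid h]\le Z_l(t,z)\sum_{u\in h_k}\frac1{Z_k(t,u)}.$$

The sum depends on neither $z$ nor $l$, and it involves only probabilities at the current step. We can therefore estimate it as we go, and one population of samples serves all users.

**Our algorithm.** A *particle* $(h,a)$ is a trajectory $h$ with a mass $a>0$. At each step, every node receives $N$ particles conditioned to contain it. The masses correct for this conditioning.

> **Algorithm 1: ApproxShares$(f,T,t,K,\varepsilon,\delta)$**
>
> Set $N=\lceil 32K|T|\varepsilon^{-2}\ln(3n^2/\delta)\rceil$. Let $P_0$ contain the trajectory $(\{t\})$ with mass 1.
>
> **Phase 1: Population growth.** For $k=1,\dots,K$:
>
> 1. Compute $y_k(v)=\sum_{(h,a)\in P_{k-1}}a\,r_v(h)$ for all $v\in V$.
> 2. For each $v$ with $y_k(v)>0$, repeat the following $N$ times independently.
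>    - Choose $(h,a)\in P_{k-1}$ with probability $a\,r_v(h)/y_k(v)$.
>    - Extend a copy of $h$ by a set $h_k$ that contains $v$, and contains each $u\ne v$ independently with probability $r_u(h)$.
>    - Add the extended trajectory to $P_k$ with mass $\big(N\sum_{u\in h_k}1/y_k(u)\big)^{-1}$.
>
> **Phase 2: Credit assignment.** Start all estimates at 0. For each $(h,a)\in P_K$, independently draw a permutation $\pi$ and fresh thresholds. Add $a$ to $\widehat{\mathrm{Shap}}_z(t)$ for every non-seed $z\in h_K\setminus A^h_K(S_{\pi,t})$.

**Analysis overview.** Each round preserves expectations, whatever errors the numbers $y_k(v)$ contain. As long as $y_k(v)\le 2Z_k(t,v)$ for all $v$, Lemma 1 limits the effect of any one particle on any later estimate. Concentration then maintains this condition in the next round. Appendix C gives the complete proof.

## 7 Conclusion

Shapley attribution can be itemized to small relative error in every submodular threshold model, with or without a deadline, and live edges are not needed. The same task is NP-hard for the Banzhaf and leave-one-out rules, and for almost submodular models. Our results are theoretical: we have not implemented the algorithm, and its worst-case cost is too high for the largest networks studied in [1]. Natural next steps are to share one population among all seeds, and to match the running time of [7] in general submodular models.

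## References

[1] F. Shen, A. Gilad, S. Roy. Efficient Shapley-based influence attribution in social networks. KDD 2026. arXiv:2605.28086.

[2] W. Chen, S.-H. Teng. Interplay between social influence and network centrality. WWW 2017.

[3] Y. Zhu, J. Tang, X. Tang, L. Chen. Analysis of influence contribution in social advertising. PVLDB 15, 2021.

[4] D. Liben-Nowell, A. Sharp, T. Wexler, K. Woods. Computing Shapley value in supermodular coalitional games. COCOON 2012.

[5] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS 2020. arXiv:1907.13301.

[6] H. T. Nguyen, T. P. Nguyen, T. Vu, T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794, 2017.

[7] W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[8] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS. J. ACM 68, 2021.

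[9] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.

[10] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[11] E. Mossel, S. Roch. Submodularity of influence in social networks: from local to global. SIAM J. Comput. 39, 2010.

[12] W. Chen. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

[13] A. Goyal, W. Lu, L. V. S. Lakshmanan. SIMPATH: an efficient algorithm for influence maximization under the linear threshold model. ICDM 2011.

[14] W. Chen, Y. Yuan, L. Zhang. Scalable influence maximization in social networks under the linear threshold model. ICDM 2010.

[15] Q. Li, W. Chen, X. Sun, J. Zhang. Influence maximization with ε-almost submodular threshold functions. NeurIPS 2017.

[16] S. Chechik, M. P. Johnson, M. Parter, D. Peleg. Secluded connectivity problems. ESA 2013.

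[17] J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. Ann. Math. Statist. 38, 1967.

## A Details From Section 4

We prove the three parts of Theorem 1 in order.

**(1) The residual functions form a model.** The second case of (3) is monotone, vanishes at $\emptyset$, and is at most 1.

For the first case, put $B=h_{j-2}$ and $C=h_{j-1}$, and let $d(A)=f_v(A\cup C)-f_v(A\cup B)\ge0$. Then
$$f_v(A\mid B)-f_v(A\mid C)=d(\emptyset)-d(A).\tag{5}$$
For $A\subseteq A'$, apply submodularity to $A\cup C$ and $A'\cup B$. Their union is $A'\cup C$ and their intersection contains $A\cup B$, so
$$f_v(A\cup C)+f_v(A'\cup B)\ge f_v(A'\cup C)+f_v(A\cup B).$$
Thus $d$ is nonincreasing. It follows that $f^h_v(A)=1-d(A)/d(\emptyset)$ is monotone, lies in $[0,1]$, and vanishes at $\emptyset$. It also equals 1 whenever $A\supseteq h_{j-1}$.

**(2) The law of every cascade is preserved.** For the trajectory $h$ of length 0, we have $f^h=f$. Now fix a feasible $h$ of length $k-1$, and let $h'$ be its random one-step extension.

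If $v\in W\cap h_{k-1}$, then $f_v^{h'}=f_v^h$. If $v\in W\setminus h_{k-1}$, then $f^{h'}_v$ depends only on whether $v$ joins at step $k$. The functions $f_v^{h'}$ are therefore independent given $h$. For $v\in W\setminus h_{k-1}$, with $B=h_{k-2}$ and $C=h_{k-1}$, equations (2) and (3) give
$$\mathbb E\big[f_v^{h'}(A)\mid h\big]=\frac{f_v(A\mid B)-f_v(A\mid C)}{1-f_v(B)}+\frac{f_v(A\mid C)}{1-f_v(B)}=f_v^h(A).$$
This remains valid in the degenerate cases. If $r_v(h)=0$, the first numerator vanishes by (5), since $0\le d(A)\le d(\emptyset)=0$. If $r_v(h)=1$, then $f_v(C)=1$ and the second numerator vanishes.

Fix any trajectory $\sigma$ from $S$, and write $\Pr_g[\sigma]$ for its probability under a model $g$. By (1), this is a product over $v\in W\setminus S$ of affine functions of $g_v$. Independence gives
$$\mathbb E\big[\Pr\nolimits_{f^{h'}}[\sigma]\mid h\big]=\Pr\nolimits_{f^h}[\sigma].$$
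Applying this for $k=1,\dots,K$ yields $\mathbb E\big[\Pr_{f^H}[\sigma]\big]=\Pr_f[\sigma]$.

**(3) The cascades combine by union.** We use induction on $k$. The case $k=0$ is immediate. Assume that $A^H_{k-1}(S\cup\{t\})=A^H_{k-1}(S)\cup H_{k-1}$. The node $t$ belongs to both sides at every step, and any other seed belongs to either side exactly when it is in $S$. It remains to consider $v\in W\setminus\{t\}$.

Suppose $v\in H_k$, and let $j\le k$ be the step at which it joined. The set $A^H_{k-1}(S\cup\{t\})$ contains $H_{j-1}$, so $f_v^H$ equals 1 on it. Hence $v$ belongs to both sides.

Suppose $v\notin H_k$. Every conditioning set in the formula (3) for $f_v^H$ then contains $H_{k-1}$, so $f_v^H(A\cup H_{k-1})=f_v^H(A)$ for all $A$. Thus $v$ has the same state in both cascades at step $k-1$, and it compares its threshold with the same value at step $k$. It belongs to both sides or to neither. ∎

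## B Details From Section 5

### B.1 A Quantity That Encodes Vertex Cover

Take a graph with vertices $1,\dots,p$, edges $e_1,\dots,e_q$ with $q\ge1$, and minimum vertex cover size $\tau$. Toss a fair coin for each pair $(j,i)$ with $i\in e_j$. Let $\mathcal C$ be the event that every edge has at least one head, and let $X$ be the number of vertices with at least one head. Put
$$\eta=4^{-q-2},\qquad Q=\mathbb E\big[\mathbf 1_{\mathcal C}\,\eta^X\big].$$

**Lemma 2.** *A factor-2 approximation of any number $Y\in[Q,Q+\eta^p]$ determines $\tau$.*

*Proof.* On $\mathcal C$, the vertices with a head form a cover, so $Q\le\eta^\tau$. Now fix a minimum cover, and choose for each edge one endpoint in it. With probability $4^{-q}$, exactly the chosen pairs come up heads. Hence $Q\ge4^{-q}\eta^\tau=16\eta^{\tau+1}$.

Since $\tau\le p$, we get $Y\in[16\eta^{\tau+1},2\eta^\tau]$. The approximation therefore lies in $[8\eta^{\tau+1},4\eta^\tau]$. These intervals are disjoint for distinct $\tau$. ∎

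### B.2 Proof of Theorem 2

Both constructions use chain nodes $c_0,\dots,c_q$, a node $x_i$ for each vertex, and a relay $d_{j,i}$ for each pair with $i\in e_j$. Both are acyclic and have polynomial size.

**(a)** Let $t=c_0$ and $z=c_q$. Add $R=2p(q+2)$ further seeds, each with an edge of probability 1 to a hub $b$. Add the IC edges
$$c_{j-1}\xrightarrow{1}d_{j,i}\xrightarrow{1/2}c_j,\qquad b\xrightarrow{1-\eta}x_i\xrightarrow{1}d_{j,i}.$$
Identify the coins with the edges of probability $1/2$. In the live-edge graph, $t$ reaches $z$ exactly on $\mathcal C$. On $\mathcal C$, the hub reaches $z$ exactly when $(b,x_i)$ is live for some vertex $i$ with a head.

The marginal contribution of $t$ is therefore $Q$ for every nonempty coalition, and $\Pr[\mathcal C]\ge Q$ for the empty one. The leave-one-out share is $Q$. The Banzhaf share lies in $[Q,Q+2^{-R}]=[Q,Q+\eta^p]$. Lemma 2 applies to both.

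**(b)** We allow $\gamma\in(0,1]$. The seeds are $s=c_0$ and $t=u_0$, and $z$ is a new node. Let $L\ge1$ be the least integer with $\lambda:=(1-\gamma)^L\le\eta^p/2$, so that $L=O(pq/\gamma)$. Add nodes $u_1,\dots,u_L$ with
$$f_{u_i}(A)=\mathbf 1[u_{i-1}\in A]\,\big(1-\gamma\,\mathbf 1[c_q\notin A]\big).$$
These functions are $\gamma$-almost submodular, with $g(A)=\mathbf 1[u_{i-1}\in A]$. For $\gamma=1$, we have $L=1$ and $u_1$ is an AND node. All other non-seeds follow IC, with edges
$$c_{j-1}\xrightarrow{1/2}d_{j,i}\xrightarrow{1}c_j,\qquad d_{j,i}\xrightarrow{1}x_i\xrightarrow{1-\eta}z,\qquad u_L\xrightarrow{1}z.$$

Alone, $t$ activates $z$ with probability $\lambda$. Now suppose that $s$ is present. Then $c_q$ becomes active exactly on $\mathcal C$. On $\mathcal C$, exactly $X$ of the nodes $x_i$ become active, so $s$ alone misses $z$ with probability $\eta^X$. In that case adding $t$ activates $u_L$ and $z$ with certainty. Off $\mathcal C$, adding $t$ activates $u_L$ with probability $\lambda$.

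The marginal contribution of $t$ to $\{s\}$ thus lies in $[Q,Q+\lambda]$. Hence $2\,\mathrm{Shap}_z(t)\in[Q,Q+2\lambda]\subseteq[Q,Q+\eta^p]$, and Lemma 2 applies. ∎

## C Details From Section 6

### C.1 Proof of Lemma 1

**Fact 1 (Harris's inequality; see [17]).** *Let $\theta$ have independent real coordinates. If events $\mathcal A$ and $\mathcal B$ are both preserved by lowering coordinates, then $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.*

Given $h$, we have $H_l=A_{l-k}(h_k)$, and this set depends only on the thresholds of $W\setminus h_k$. By (1), those thresholds are independent and uniform on $(\ell_v,1]$, where $\ell_v=f_v(h_{k-1})$. Write
$$\theta_v=\ell_v+(1-\ell_v)\theta'_v\ge\theta_v',$$
where the $\theta'_v$ are independent and uniform on $(0,1]$. Lowering $\theta$ to $\theta'$ only enlarges the cascade. Together with (4), this gives
$$\Pr[z\in H_l\mid h]\le Z_{l-k}(h_k,z)\le\sum_{u\in h_k}Z_{l-k}(u,z).$$

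Now use one unconditioned threshold vector for all cascades. The events $u\in A_k(\{t\})$ and $z\in A_{l-k}(\{u\})$ are preserved by lowering thresholds, and together they imply $z\in A_l(\{t\})$. Fact 1 gives
$$Z_k(t,u)\,Z_{l-k}(u,z)\le Z_l(t,z).$$
Since $h$ is feasible, $Z_k(t,u)>0$ for every $u\in h_k$. Substituting proves the lemma. ∎

### C.2 Unbiasedness of One Round

By induction, every particle has a feasible trajectory. Every node $u$ in a new set $h_k$ has $r_u(h)>0$, and hence $y_k(u)>0$, so the masses are well defined. Let $\mathcal F_k$ denote the randomness used to build $P_0,\dots,P_k$. The numbers $y_k(v)$ are determined by $\mathcal F_{k-1}$.

**Lemma 3.** *For every function $g$ on trajectories of length $k$,*
$$\mathbb E\Big[\sum_{(h',a')\in P_k}a'g(h')\ \Big|\ \mathcal F_{k-1}\Big]=\sum_{(h,a)\in P_{k-1}}a\,\mathbb E[g(H_0,\dots,H_k)\mid h].$$

*Proof.* Let $\nu(h')=\sum_{(h,a)\in P_{k-1}}a\Pr[h'\mid h]$. For $h'$ with $\nu(h')>0$, let $\varphi(h')=\sum_{u\in h'_k}1/y_k(u)$.

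Nodes join independently, so forcing $v$ to join is the same as conditioning on it. A draw made for $v$ therefore produces $h'$ with probability $\nu(h')\mathbf 1[v\in h'_k]/y_k(v)$. The left side of the claim equals
$$\sum_{h':\,\nu(h')>0}\ \sum_{v\in h'_k}N\cdot\frac{\nu(h')}{y_k(v)}\cdot\frac{g(h')}{N\varphi(h')}=\sum_{h'}\nu(h')g(h'),$$
which is the right side. ∎

### C.3 Concentration

We use an iterated Chernoff bound.

**Lemma 4.** *Let $L\le K$, let $M_0=\mu>0$ be constant, and let $M_1,\dots,M_L$ be adapted to a filtration $(\mathcal F_k)$. Let $\mathcal E_0\supseteq\mathcal E_1\supseteq\cdots$ be events such that $\mathcal E_0$ is certain and $\mathcal E_k\in\mathcal F_{k-1}$. Suppose that, given $\mathcal F_{k-1}$, the variable $M_k$ is a sum of independent nonnegative terms with total mean $M_{k-1}$, and that on $\mathcal E_k$ each term is at most $b$. Then, for $0<\varepsilon\le1$, each of the events*
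$$\mathcal E_L\cap\{M_L\ge(1+\varepsilon)\mu\},\qquad \mathcal E_L\cap\{M_L\le(1-\varepsilon)\mu\}$$
*has probability at most $\exp\big(-\varepsilon^2\mu/(16Kb)\big)$.*

*Proof.* Let $\psi(x)=e^x-1$. For a random variable $Y\in[0,b]$ and any real $x$, convexity gives $\mathbb E\,e^{xY/b}\le\exp(\psi(x)\,\mathbb E Y/b)$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E_k}e^{xM_k/b}\big]\le\mathbb E\big[\mathbf 1_{\mathcal E_{k-1}}e^{\psi(x)M_{k-1}/b}\big].$$
Take $x_0=\pm\varepsilon/(8K)$ and $x_{i+1}=\psi(x_i)$. Iterating gives $\mathbb E[\mathbf 1_{\mathcal E_L}e^{x_0M_L/b}]\le e^{x_L\mu/b}$.

We claim that $x_0\le x_i\le x_0+4ix_0^2$ for $i\le K$. If this holds for $i$, then $|x_i|\le2|x_0|\le1$. Hence $x_i\le\psi(x_i)\le x_i+x_i^2\le x_i+4x_0^2$, which proves it for $i+1$.

Use the positive $x_0$ for the first event and the negative $x_0$ for the second. By Markov's inequality, each event has probability at most
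$$\exp\big((4Kx_0^2-\varepsilon|x_0|)\,\mu/b\big)=\exp\big(-\varepsilon^2\mu/(16Kb)\big).\qquad∎$$

### C.4 Completing the Proof of Theorem 3

Let $\mathcal E_k$ be the event that $y_j(v)\le2Z_j(t,v)$ for all $1\le j\le k$ and all $v\in V$. It is determined by $\mathcal F_{k-1}$. On $\mathcal E_k$, Lemma 1 shows that every $(h,a)\in P_k$ satisfies, for $1\le k\le l\le K$ and $z\in V$,
$$a\Pr[z\in H_l\mid h]\le\frac{Z_l(t,z)\sum_{u\in h_k}1/Z_k(t,u)}{N\sum_{u\in h_k}1/y_k(u)}\le\frac{2Z_l(t,z)}N.\tag{6}$$

**(1) The event $\mathcal E_K$ is likely.** Fix $l\in\{1,\dots,K\}$ and $z\in V$. If $Z_l(t,z)=0$, then $y_l(z)=0$ because all particles are feasible. Otherwise, define
$$M_k=\sum_{(h,a)\in P_k}a\Pr[z\in H_l\mid h]\qquad(0\le k\le l-1).$$
Then $M_0=Z_l(t,z)$ and $M_{l-1}=y_l(z)$. The particles of $P_k$ are independent given $\mathcal F_{k-1}$. By Lemma 3 and (6), Lemma 4 applies with $b=2Z_l(t,z)/N$ and error parameter 1. Hence
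$$\Pr\big[\mathcal E_{l-1}\cap\{y_l(z)>2Z_l(t,z)\}\big]\le e^{-N/(32K)}\le\frac{\delta}{3n^2}.$$
Summing over $z$ and over the first step $l\le K\le n$ at which the condition fails gives $\Pr[\mathcal E_K]\ge1-\delta/3$.

**(2) Unbiasedness and accuracy.** Fix $z\in W$. If $Z_K(t,z)=0$, then both the share and its estimate are 0. Otherwise, include the draws of Phase 2 in $\mathcal F_K$. With $D$ as in Corollary 1, define
$$M_k=\sum_{(h,a)\in P_k}a\Pr[z\in D\mid h]\quad(k<K),\qquad M_K=\widehat{\mathrm{Shap}}_z(t).$$
By Corollary 1, $M_0=\mathrm{Shap}_z(t)\ge Z_K(t,z)/|T|$. In Phase 2, a particle with trajectory $h$ credits $z$ with probability $\Pr[z\in D\mid h]$. Lemma 3 therefore gives $\mathbb E[M_k\mid\mathcal F_{k-1}]=M_{k-1}$ for all $1\le k\le K$, which proves unbiasedness.

Given $\mathcal F_{k-1}$, the terms of $M_k$ are independent. Since $D\subseteq H_K$, each term is at most $a\Pr[z\in H_K\mid h]$. By (6), this is at most $b=2Z_K(t,z)/N$ on $\mathcal E_k$. Thus $M_0/b\ge N/(2|T|)$, and Lemma 4 gives
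$$\Pr\big[\mathcal E_K\cap\{|M_K-M_0|>\varepsilon M_0\}\big]\le2\exp\Big(-\frac{\varepsilon^2N}{32K|T|}\Big)\le\frac{2\delta}{3n^2}.$$
A union bound over $z$, together with step (1), bounds the total failure probability by $\delta$.

**(3) Running time.** Each population has at most $nN$ particles, and we store a trajectory as its array of activation times. Computing all $r_v(h)$ for one particle takes $O(m)$ time. Copying, extending, and weighting a particle takes $O(n)$ time. For each $v$, an alias table built in $O(nN)$ time allows each parent to be drawn in constant time. One round therefore costs $O(nNm)$.

In Phase 2, evaluating $f_v^h$ takes a constant number of evaluations of $f_v$, so each particle costs $O(Km)$. The total is
$$O(KnNm)=O\big(K^2|T|\,nm\,\varepsilon^{-2}\log(n/\delta)\big).\qquad∎$$
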